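# Limit Laws and a Failure Threshold for Adaptive Designs for Stochastic Root-Finding

Claude

*Autonomous unpublished manuscript*

*Abstract:* Joseph, Tian and Wu (2007) find the root of a regression function by fitting a line with a random slope and observing next at the estimated root. Their consistency theorem assumes that the fitted model is true, and it needs a design condition that no convergent design satisfies. This article analyzes the recursion itself, for a smooth function with a single simple root, sub-Gaussian errors, and a compact parameter box with a positive lower slope bound. For the independent error model, with the true slope in the box, we identify a constant $\omega$ that measures how far the noise variance is understated. If $\omega$ exceeds the squared lower slope bound, convergence to the root has probability zero. If $\omega$ is nonnegative and below this threshold, the design converges almost surely on every sufficiently short search interval around the root. We find its exact limit law, which is efficient only when $\omega=0$. The interval need not be short if the fitted model is true, or if the secant slopes obey the lower bound and the variance of the random slope is kept small. For the dependent error model with Gaussian correlation there is no threshold: the design is strongly consistent and efficient whatever the true slope and noise level.

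*Key words and phrases:* Asymptotic efficiency, Gaussian process, model misspecification, sequential design, stochastic approximation.

## 1. Introduction

Many experiments look for the input at which a noisy response meets a target. Calibration, sensitivity testing and dose finding are familiar examples. Formally, a response with mean $M(x)$ can be observed at any chosen $x$, and the root $\theta_0$ of $M$ is wanted. In a sequential design, $x_{n+1}$ is chosen from the first $n$ observations. A good design should converge to $\theta_0$, and should do so quickly without knowledge of $M$.

The standard of comparison is the procedure of Robbins and Monro (1951). Let $b=\dot M(\theta_0)$, and let $s_0^2$ be the error variance at the root. With the best gain, which depends on $b$, the asymptotic variance is $s_0^2/b^2$ (Sacks (1958)). We call a design efficient if it attains this value. Lai and Robbins (1979, 1981) attained it by estimating $b$, and showed that the cost $\sum_{i\le n}(x_i-\theta_0)^2$ then grows like $(s_0^2/b^2)\log n$. The same variance is reached by the averaged estimator of Polyak and Juditsky (1992) and the augmented bisection estimator of Yu, Banerjee and Ritov (2025).

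Wu (1985, 1986) proposed fitting a parametric model to all the data and observing next at its root. Such recursions are harder to analyze. For a straight line the method is iterated least squares, which can fail when the slope estimate is unrestricted (Lai and Robbins (1982)). Ying and Wu (1997) gave an asymptotic theory for generalized linear working models. Xu, Xiong and Mu (2017) proved consistency of a Bayesian recursion when its linear model is correct. Christensen, Stoltenberg and Hjort (2023) treated likelihood inference for correct models under adaptive designs.

Joseph, Tian and Wu (2007), hereafter JTW, made Wu's approach more robust by letting the slope vary randomly with $x$, either independently or as a Gaussian process. Their Theorem 1 gives consistency in probability under the independent error model. It assumes that this model is true, so $M$ is linear. It also needs a condition that keeps the smallest eigenvalue of $n^{-1}\sum(1,x_i)'(1,x_i)$ away from zero. This eigenvalue tends to zero whenever $x_n$ converges, so the theorem cannot show that the design approaches the root. JTW suggest truncating the design to enforce the condition, but this prevents convergence.

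We know of no later convergence theorem for either version of their design. The consistency results of Bect, Bachoc and Ginsbourger (2019) for Gaussian process designs concern other sampling rules and functions drawn from the prior. For a fixed function, the expected improvement design can fail when its parameters are estimated (Bull (2011)) or its correlation is Gaussian (Yarotsky (2013)).

In this article we remove the design condition and obtain almost sure limit laws for the JTW recursion. We also allow the fitted mean and variance to be wrong. The two versions then behave differently. The independent version loses efficiency when the noise variance is understated, and it fails beyond an explicit threshold. The dependent version, with Gaussian correlation, remains efficient for every smooth $M$ with a single simple root.

Section 2 describes the models and Section 3 the recursion. The results are in Section 4, and Section 5 has concluding remarks. All proofs are in the Appendix.

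## 2. Modeling

The design points lie in a compact interval $\mathcal E$. The experimenter uses the working model
$$Y=(\beta+\epsilon(x))(x-\theta)+e,\qquad e\sim N(0,\sigma^2),$$
where $\sigma>0$ is fixed in advance and $\epsilon$ is a centered Gaussian process.

In the *independent error model*, $\epsilon$ is drawn afresh for each observation with variance $\tau^2R(x,\theta,\lambda)$. We assume that $R\ge0$ is continuously differentiable. This is a little more smoothness than JTW assume, and it covers their basic choice $R\equiv1$. In the *dependent error model*,
$$\mathrm{cov}(\epsilon(x),\epsilon(x'))=\tau^2\exp\{-\lambda(x-x')^2\}.$$

Neither model is assumed to be true. The data are $y_i=M(x_i)+\varepsilon_i$. With $\mathcal F_i=\sigma(y_1,\dots,y_i)$, we assume the following throughout.

**(A1)** $M$ has a Hölder continuous second derivative on $\mathcal E$. It has exactly one zero $\theta_0$, which is an interior point, and $b=\dot M(\theta_0)\ne0$.

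**(A2)** For a positive Lipschitz function $s^2$, a constant $\nu$, and all real $t$,
$$E(\varepsilon_i|\mathcal F_{i-1})=0,\qquad E(\varepsilon_i^2|\mathcal F_{i-1})=s^2(x_i),\qquad E(e^{t\varepsilon_i}|\mathcal F_{i-1})\le e^{\nu t^2/2}.$$

We write $s_0=s(\theta_0)$. Condition (A2) covers normal responses. It also covers binary responses centered at a target probability, if the response probability stays strictly between 0 and 1.

## 3. Estimation

The parameter $p=(\theta,\beta,\tau,\lambda)$ ranges over
$$\Theta=\mathcal E\times[\beta_l,\beta_u]\times[\tau_l,\tau_u]\times[\lambda_l,\lambda_u],\qquad \beta_l>0,\quad\tau_l\ge0,\quad\lambda_l\ge0 .$$
A bounded parameter space with a positive lower slope bound is also assumed in Theorem 1 of JTW.

Let $y=(y_1,\dots,y_n)'$ and $d=(x_1-\theta,\dots,x_n-\theta)'$, and let $\Sigma$ be the covariance matrix of $y$ under the working model. In the independent case $\Sigma$ is diagonal, with entries
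$$v(x_i,p)=\sigma^2+\tau^2R(x_i,\theta,\lambda)(x_i-\theta)^2 .$$
The criterion is
$$Q_n(p)=\log|\Sigma|+(y-\beta d)'\Sigma^{-1}(y-\beta d)+\pi(p),\tag{3.1}$$
where $\pi$ is twice continuously differentiable on $\Theta$. The choice $\pi=0$ gives maximum likelihood. A quadratic $\pi$ gives the maximum-a-posteriori rule of JTW, restricted to $\Theta$.

Start at any fixed $x_1\in\mathcal E$. Let $\hat p_n=(\hat\theta_n,\hat\beta_n,\hat\tau_n,\hat\lambda_n)$ be any measurable global minimizer of (3.1), and set
$$x_{n+1}=\hat\theta_n.\tag{3.2}$$

## 4. Convergence

We write $n^{a+o(1)}$ for a quantity that is $O(n^{a+\delta})$ for every $\delta>0$, and use $(\log n)^{a+o(1)}$ in the same way. Let
$$\bar d_n=\bar x_n-x_{n+1},\qquad V_n=\sum_{i\le n}(x_i-\bar x_n)^2 .$$
For a constant $0\le\omega<b^2$, put
$$k=\frac{b^2}{b^2-\omega},\qquad\Gamma=\frac{s_0^2b^2}{b^4-\omega^2}.$$
The limit laws of interest are
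$$x_{n+1}-\theta_0=-\frac{k}{nb}\sum_{i=1}^n\Big(\frac in\Big)^{k-1}\varepsilon_i+o(n^{-1/2}),\tag{4.1}$$
$$\limsup_{n\to\infty}\frac{\sqrt n\,|x_n-\theta_0|}{\sqrt{2\log\log n}}=\sqrt\Gamma,\qquad\frac1{\log n}\sum_{i=1}^n(x_i-\theta_0)^2\to\Gamma,\tag{4.2}$$
$$\sqrt n\,(x_n-\theta_0)\xrightarrow{d}N(0,\Gamma).\tag{4.3}$$
The design is efficient exactly when $\omega=0$.

The following lemma applies to any design in which $x_{n+1}$ is a function of the first $n$ observations. Part (i) follows the idea of Lai and Robbins (1981) that the noise spreads the design enough to identify the slope.

**Lemma 1.** *Almost surely on the event $x_n-\theta_0=n^{-1/2+o(1)}$, the following hold.*

(i) *If $|\bar y_n|\le O(n^{-1/2})+(\log n)^{o(1)}|\bar d_n|$, then $1/V_n=(\log n)^{-1+o(1)}$.*

(ii) *If $\bar y_n=b_n\bar d_n+n^{-1+o(1)}$ with $b_n=b-\omega/b+(\log n)^{-1/2+o(1)}$, then (4.1) and (4.2) hold.*

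*If the event and the hypothesis of (ii) have probability one, then (4.3) also holds.*

For the independent error model, define
$$\omega=\max_{\tau,\lambda}\ \tau^2R(\theta_0,\theta_0,\lambda)\Big(\frac{s_0^2}{\sigma^2}-1\Big),\tag{4.4}$$
where $\tau$ and $\lambda$ range over their intervals. We have $\omega\ge0$ whenever $\tau_l=0$ or $s_0\ge\sigma$.

**Theorem 1.** *Consider (3.2) for the independent error model. Assume (A1), (A2), $b\in[\beta_l,\beta_u]$, and that $\omega$ in (4.4) is nonnegative.*

(1) *If $\omega<\beta_l^2$, there is $\eta>0$ such that, almost surely on the event $\limsup|x_n-\theta_0|<\eta$, we have (4.1), (4.2) and $\hat\beta_n\to b$.*

(2) *These conclusions hold with probability one, and (4.3) holds, in each of the following cases.*

- (a) *The working model is true: $M(x)=b(x-\theta_0)$ and $s^2(x)=v(x,p_*)$ for some $p_*=(\theta_0,b,\tau_*,\lambda_*)\in\Theta$. Here $\omega=0$.*
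- (b) *$M(x)/(x-\theta_0)\ge\beta_l$ on $\mathcal E$, and $\tau_u\le\tau_0$. Here $\tau_0>0$ depends only on $M,s,\sigma,R,\mathcal E$ and the ranges of $\beta$ and $\lambda$.*
- (c) *$\omega<\beta_l^2$, and $\mathcal E$ is replaced by any sufficiently short subinterval with $\theta_0$ in its interior.*

(3) *If $\omega>\beta_l^2$, then $P(x_n\to\theta_0)=0$.*

Case (a) is the setting of JTW with the design condition removed. It also shows that the recursion (3.2) never satisfies that condition in this setting. For other designs, their conclusion follows from the bound (A.5) below, which holds for every sequential design.

Parts (2c) and (3) show that the threshold $\beta_l^2$ is exact. It can be reached with ordinary settings. For $M(x)=e^x+2x-5$, JTW use $R\equiv1$, $\sigma=0.5$ and $\tau_u=5$. If the true standard deviation is $0.7$, then $\omega=24$, while $b^2\approx23.84$. The design then fails to converge to the root, whatever slope interval containing $b$ is used.

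Even with the correct variance, the restriction on $\tau_u$ in case (b) cannot simply be dropped.

**Proposition 1.** *In the independent error model, let $\mathcal E=[-1,1]$, $x_1=1$, $\sigma=1$, $R\equiv1$ and $0<\tau_u\le1/4$. Let the errors be independent $N(0,1)$, and let $M(x)=\beta_lx+mx^3$. Then $P(|x_n|=1\text{ for all }n)\to1$ as $m\to\infty$.*

The dependent error model has neither defect. Let $\hat b_n$ be $\hat\beta_n$ plus the posterior mean of $\epsilon(\hat\theta_n)$, computed at $\hat p_n$.

**Theorem 2.** *Consider (3.2) for the dependent error model. Assume (A1), (A2), $\tau_u>0$ and $\lambda_u>0$. Then, with $k=1$ and $\Gamma=s_0^2/b^2$, (4.1) and (4.2) hold almost surely, and (4.3) holds. Moreover $\hat b_n\to b$ almost surely.*

Here $b$ need not lie in $[\beta_l,\beta_u]$ and may even be negative, and $\sigma$ need not equal $s_0$. The function $M$ need not be monotone or analytic. In particular, its secant slope need not lie in the reproducing kernel Hilbert space of the prior.

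## 5. Conclusions

JTW preferred the independent error model because it is simpler and did about as well in short simulations. Our results support this choice when the working model is true. Otherwise they favor the dependent model for long experiments, since it is efficient under (A1) and (A2) alone.

Some questions remain. We have not treated the cases $\omega=\beta_l^2$ and $\omega<0$, nor characterized all functions for which the independent version converges on a long interval. Theorem 2 is proved only for the Gaussian correlation, and both theorems assume exact minimization of (3.1).

## Appendix

After shifting and rescaling, we take $\theta_0=0$, $\sigma=1$ and $\mathcal E\subset[-1/2,1/2]$. This leaves $\omega/\beta_l^2$ and $\omega/b^2$ unchanged. Sums run over $i\le n$ unless indicated, and all statements hold almost surely. The letter $C$ denotes nonrandom constants. Constants in $O(\cdot)$ may be random, but do not depend on $n$ or $p$. Put
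$$S_n=3+\sum x_i^2,\qquad X_n=n\bar x_n^2,\qquad q_n=\sum(x_i-x_{n+1})^2=V_n+n\bar d_n^2,$$
and $s_i=s(x_i)$, $\zeta_i=\varepsilon_i^2-s_i^2$.

By (A2), $\varepsilon_n^2=O(\log n)$. We also use the martingale strong law: a martingale with predictable quadratic variation $T_n$ is $O(1+T_n^{1/2+\delta})$ for every $\delta>0$.

### Proof of Lemma 1.

By the Skorokhod embedding (Hall and Heyde (1980, Thm. A.1)), we may assume that $\sum\varepsilon_i$ is a Brownian motion evaluated at times $T_n$. Here $T_n-\sum s_i^2$ is a martingale whose increments have bounded conditional variances. On the given event, $T_n=s_0^2n+O(n^{0.6})$. Hence, for a standard Brownian motion $W$,
$$\sum\varepsilon_i=s_0W(n)+O(n^{0.4}).\tag{A.1}$$
On the same event, $\bar y_n=\bar\varepsilon_n+b\bar x_n+n^{-1+o(1)}$.

(i) The process $e^{-t/2}W(e^t)$ is stationary and ergodic. So by (A.1), for every integer $K\ge0$,
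$$\frac1{\log N}\sum_{n\le N}(|\bar\varepsilon_n|-Kn^{-1/2})_+^2\to E(s_0|W(1)|-K)_+^2>0 .$$
The hypothesis gives, for some $K$ and all large $n$,
$$(|\bar\varepsilon_n|-Kn^{-1/2})_+\le|b\bar x_n|+(\log n)^{o(1)}|\bar d_n|.$$
We have $V_N=\sum_{n<N}n\bar d_n^2/(n+1)$ and $\bar x_{n+1}-\bar x_n=-\bar d_n/(n+1)$. Hardy's inequality, in its dual form, gives $\sum_{n\le N}(\bar x_n-\bar x_N)^2\le4V_N$. Therefore
$$\sum_{n\le\sqrt N}\bar d_n^2\le2V_N,\qquad\sum_{n\le\sqrt N}\bar x_n^2\le8V_N+2\sqrt N\,\bar x_N^2=8V_N+o(1).$$
Summing squares over $n\le\sqrt N$ gives $\log N\le O(1)+(\log N)^{o(1)}V_N$, as required.

(ii) Let $r_n=(n^{-1}\log\log n)^{1/2}$, so that $\bar\varepsilon_n=O(r_n)$. Since $b-\omega/b=b/k$,
$$\bar x_{n+1}=\Big(1-\frac{k+o(1)}{n+1}\Big)\bar x_n+O(r_n/n).$$
As $k\ge1$ and $r_{n+1}/r_n\ge1-1/(2n)$, induction gives $\bar x_n=O(r_n)$.

Put $t_n=\bar x_n-k\bar y_n/b$, and write $\xi_n$ for any term of order $n^{-1/2}(\log n)^{-1/2+o(1)}$. The hypothesis gives $x_{n+1}=t_n+\xi_n$. Since $nt_n-(n-1)t_{n-1}=x_n-ky_n/b$, we obtain
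$$nt_n=(n-k)t_{n-1}-k\varepsilon_n/b+\xi_n.$$
Multiply by $n^{k-1}$, use $n^{k-1}(n-k)=(n-1)^k+O(n^{k-2})$, and sum. This gives (4.1) with remainder $\xi_n$.

Summation by parts in (A.1) now gives
$$x_{n+1}=-\frac{ks_0}{b}Z(n)+\xi_n,\qquad Z(t)=t^{-k}\int_0^tu^{k-1}dW(u).$$
The integral is a Brownian motion at time $t^{2k-1}/(2k-1)$, and $e^{t/2}Z(e^t)$ is a stationary Ornstein–Uhlenbeck process. Also $k^2s_0^2/\{b^2(2k-1)\}=\Gamma$ and $\sum\xi_i^2=o(\log n)$. The law of the iterated logarithm and the ergodic theorem give (4.2). Normality of $Z(n)$ gives (4.3). ∎

### Three auxiliary lemmas.

For a power series $u(x)=\sum_ja_jx^j$, let
$$\|u\|^2=\sum_ja_j^2,\qquad\|u\|_n^2=\|u\|^2+\sum u(x_i)^2 .$$
On $\mathcal E$, both $|u|$ and $|\dot u|$ are at most $C\|u\|$. Define, with suprema over $0<\|u\|<\infty$,
$$\ell_{n+1}=\sup_u\frac{u(x_{n+1})^2}{\|u\|_n^2},\qquad\Xi_n=\sup_u\frac{\{\sum\varepsilon_iu(x_i)\}^2}{\|u\|_n^2}.$$
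Let $l_{n+1}$ be the first supremum restricted to polynomials of degree at most one. Taking $u=1$ shows that $l_{n+1}\ge1/(n+1)$.

The determinant argument below is that of Lai and Wei (1982). Srinivas, Krause, Kakade and Seeger (2010) used it for Gaussian processes.

**Lemma 2.** (i) *$\sum l_i\le4\log(n+1)$. If $J$ is any set of at most $m$ indices, $m\ge3$, then $\sum_{i\in J}\ell_i\le C\log^2m$.*

(ii) *$\Xi_n=O(\log^2S_n+\log\log n)$.*

*Proof.* (i) Let $\phi_i=(1,x_i,x_i^2,\dots)'$. Then $\ell_i=\phi_i'(I+\sum_{j<i}\phi_j\phi_j')^{-1}\phi_i$. Deleting the terms with $j\notin J$ increases this to some $\tilde\ell_i\le4/3$. By Hadamard's inequality,
$$\sum_{i\in J}\ell_i\le2\sum_{i\in J}\log(1+\tilde\ell_i)=2\log\det\Big(I+\sum_{i\in J}\phi_i\phi_i'\Big)\le2\sum_{j\ge0}\log(1+m4^{-j})\le C\log^2m .$$
The same argument with two coordinates bounds $\sum l_i$.

(ii) We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). For predictable vectors $z_i$ and $G_n=I+\sum z_iz_i'$, it states that with probability at least $1-\delta$, for all $n$,
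$$\Big(\sum\varepsilon_iz_i\Big)'G_n^{-1}\Big(\sum\varepsilon_iz_i\Big)\le\nu\{\log\det G_n+2\log(1/\delta)\}.$$
It extends to square-summable $z_i$ by truncating coordinates. Apply it, for all integers $j,m\ge0$, with
$$z_i=(2^{(j-m)/2},x_i,x_i^2,\dots)',\qquad\delta=\delta_0(j+2)^{-2}(m+2)^{-2}.$$
Given $n$, choose $2^m\le n<2^{m+1}$ and $2^j\le S_n<2^{j+1}$. Hadamard's inequality gives $\log\det G_n\le C\log^2S_n$. Hence, with probability at least $1-\delta_0$, for all large $n$ and all $u$,
$$\Big\{\sum\varepsilon_iu(x_i)\Big\}^2\le C\{\log^2S_n+\log\log n+\log(1/\delta_0)\}\{2^{m-j}u(0)^2+\|u\|_n^2\}.$$
Since $nu(0)^2\le2\sum u(x_i)^2+CS_n\|u\|^2$, the last factor is at most $C\|u\|_n^2$. Let $\delta_0\to0$. ∎

**Lemma 3.** *Let $u(x,p)$ be bounded, measurable, and Lipschitz in $p$ uniformly in $x$. For every $\eta>0$, uniformly in $p\in\Theta$,*
$$\Big|\sum\varepsilon_iu(x_i,p)\Big|+\Big|\sum\zeta_iu(x_i,p)\Big|\le\eta\sum u(x_i,p)^2+O(\log n).$$

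*Proof.* By (A2), $E(e^{t\zeta_i}|\mathcal F_{i-1})\le e^{Ct^2}$ for small $|t|$. For fixed $p$ and small $t>0$, the exponential supermartingale gives
$$P\Big\{\Big|\sum\zeta_iu(x_i,p)\Big|>Ct\sum u(x_i,p)^2+6t^{-1}\log n\Big\}\le2n^{-6}.$$
Take $Ct\le\eta/2$, and apply the Borel–Cantelli lemma to grids of mesh $1/n$, which have $O(n^4)$ points. Moving $p$ to the grid changes each side by $O(\log n)$. The proof for $\varepsilon_i$ is the same. ∎

The next lemma is deterministic. For the independent error model, with $b\in[\beta_l,\beta_u]$, put $u_n(x)=\hat\beta_n(x-x_{n+1})-bx$. Then
$$\sum u_n(x_i)^2=V_n(\hat\beta_n-b)^2+n(\hat\beta_n\bar d_n-b\bar x_n)^2.\tag{A.2}$$

**Lemma 4.** *Let $0\le\omega_1<\beta_l^2$ and $A_n\ge1$. Suppose that*
$$\sum u_n(x_i)^2\le\omega_1(n\bar d_n^2-X_n)_++A_n.\tag{A.3}$$
*Then, with constants depending only on $\omega_1,\beta_l,\beta_u$:*

(i) *$|\bar d_n|+|x_{n+1}|\le C_0(|\bar x_n|+\sqrt{A_n/n})$;*

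(ii) *either $\bar x_nx_{n+1}\le0$ or $\sum u_n(x_i)^2\le CA_n$;*

(iii) *$L_n=S_n+C_0X_n$ satisfies $L_{n+1}-L_n\le Cl_{n+1}\{A_n(S_n+A_n)\}^{1/2}$.*

*Proof.* By (A.2) and (A.3), $\beta_l|\bar d_n|\le b|\bar x_n|+\sqrt{\omega_1}|\bar d_n|+\sqrt{A_n/n}$. This gives (i).

For (ii), there are three cases. If $|\bar d_n|\le|\bar x_n|$, the second alternative is immediate. If $\bar d_n\bar x_n\le0$, then $\beta_l^2\bar d_n^2\le\omega_1\bar d_n^2+A_n/n$, and it holds again. Otherwise $\bar d_n$ has the sign of $\bar x_n$ and is larger in size, so $\bar x_nx_{n+1}\le0$.

For (iii), note that
$$X_{n+1}-X_n=\frac{-X_n+2n\bar x_nx_{n+1}+x_{n+1}^2}{n+1}\le2\bar x_nx_{n+1}+\frac1{n+1}.\tag{A.4}$$
So it suffices to bound $x_{n+1}^2+2C_0\bar x_nx_{n+1}$. Under the first alternative of (ii), part (i) bounds it by $C_0^2A_n/n$. Under the second,
$$b^2x_{n+1}^2=u_n(x_{n+1})^2\le Cl_{n+1}A_n,\qquad\bar x_n^2\le2l_{n+1}S_n .$$
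The claim follows in both cases. ∎

### Proof of Theorem 1.

For a given $p$, write
$$d_i=x_i-\theta,\quad a_i=|x_i|+|\theta|,\quad\Delta_i=M(x_i)-\beta d_i,\quad r_i=\varepsilon_i+\Delta_i,$$
$$v_i=v(x_i,p),\quad\kappa_i=1-1/v_i,\quad\rho=\tau^2R(0,0,\lambda),\quad\omega(p)=\rho(s_0^2-1).$$
Then $Q_n(p)=\sum r_i^2+\sum(\log v_i-\kappa_ir_i^2)+\pi(p)$. We first prove that $x_n\to0$ in cases (a) and (b), and then prove parts (3) and (1).

**Step 1. Convergence in case (a).** Here $Q_n(p)-Q_n(p_*)$ equals
$$\sum\Big\{\frac{s_i^2}{v_i}-1-\log\frac{s_i^2}{v_i}+\frac{\Delta_i^2}{v_i}\Big\}+\sum\zeta_i\Big(\frac1{v_i}-\frac1{s_i^2}\Big)+2\sum\frac{\varepsilon_i\Delta_i}{v_i}+O(1).$$
The first sum is at least $C^{-1}\sum\{(v_i-s_i^2)^2+\Delta_i^2\}$. By Lemma 3, the other two are at most half of this plus $O(\log n)$ in size. As $Q_n(\hat p_n)\le Q_n(p_*)$,
$$\sum u_n(x_i)^2=O(\log n),\tag{A.5}$$
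where $u_n(x)=\hat\beta_n(x-\hat\theta_n)-bx$. The recursion (3.2) has not been used so far.

Now Lemma 4 applies with $A_n=O(\log n)$. Summing its part (iii) and using Lemma 2(i) gives $S_n=O(\log^3n)$. Its part (i) then gives $x_n\to0$.

**Step 2. Convergence in case (b).** We compare the fit with ridge regression, using a regret argument of the kind in Azoury and Warmuth (2001). Assume $\tau_u\le1$. The constants $C$ in this step do not depend on $\tau_u$.

Expand $r_i^2=s_i^2+\Delta_i^2+\zeta_i+2\varepsilon_i\Delta_i$. Since $0\le\kappa_i\le\log v_i\le C\tau_u^2d_i^2$, Lemma 3 gives
$$\Big|Q_n(p)-\sum r_i^2\Big|\le C\tau_u^2\sum d_i^2+O(\log n).\tag{A.6}$$
The lines $\beta(x-\theta)$ allowed by $\Theta$ form a compact convex set. Let $f_n$ minimize
$$J_n(f)=\|f\|^2+\sum\{y_i-f(x_i)\}^2$$
over this set. By convexity, $J_n(f)\ge J_n(f_n)+\|f-f_n\|_n^2$ on the set. Comparing $f_n$ with the line $\beta_lx$ and using Lemma 3 gives $\|f_n\|_n^2\le CS_n+O(\log n)$.

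Let $\hat m_n(x)=\hat\beta_n(x-x_{n+1})$. By (A.6) and the minimality of $\hat p_n$,
$$\|\hat m_n-f_n\|_n^2\le C\tau_u^2(\|\hat m_n\|_n^2+\|f_n\|_n^2)+O(\log n).$$
For small $\tau_u$, it follows that $\|\hat m_n-f_n\|_n^2\le C\tau_u^2S_n+O(\log n)$. Put $z_{n+1}=f_n(x_{n+1})$. Since $\hat m_n(x_{n+1})=0$ and $\beta_l^2q_n\le\|\hat m_n\|_n^2$,
$$z_{n+1}^2\le l_{n+1}\{C\tau_u^2S_n+O(\log n)\},\qquad nx_{n+1}^2\le CS_n+O(\log n).\tag{A.7}$$

Next, minimizing over all lines $u$,
$$J_{n+1}(f_{n+1})-J_n(f_n)\ge\min_u\big[\|u\|_n^2+\{y_{n+1}-z_{n+1}-u(x_{n+1})\}^2\big]=\frac{(y_{n+1}-z_{n+1})^2}{1+l_{n+1}}.$$
Since $\sum l_i(y_i-z_i)^2=O(\log^2n)$, summation gives
$$\sum(y_i-z_i)^2\le\sum(y_i-\beta_lx_i)^2+O(\log^2n).$$
Expanding the squares and using $xM(x)\ge\beta_lx^2$, we get
$$\beta_l^2\sum x_i^2\le2\sum M(x_i)z_i+2\sum\varepsilon_i(z_i-\beta_lx_i)+O(\log^2n).$$
The martingale term is $o(S_n+\sum z_i^2)+O(1)$, and $|M(x)|\le C|x|$. Hence
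$$S_n\le C\sum z_i^2+O(\log^2n)\le C\tau_u^2\sum_{j<n}l_{j+1}S_j+O(\log^2n).$$
Gronwall's inequality and Lemma 2(i) give $S_n=O(n^{C\tau_u^2}\log^2n)$. Choose $\tau_0$ so small that the exponent is below one and $\omega<\beta_l^2$. Then $x_n\to0$ by (A.7).

**Step 3. An expansion, and part (3).** We have $v_i=1+\rho d_i^2+O(a_i^3)$, $s_i^2=s_0^2+O(a_i)$ and $\Delta_i=bx_i-\beta d_i+O(a_i^2)$, with nonrandom constants. Therefore
$$\Delta_i^2+\log v_i-\kappa_i(s_i^2+\Delta_i^2)=(\beta d_i-bx_i)^2-\omega(p)d_i^2+O(a_i^3).$$
The remaining terms of $Q_n(p)-\pi(p)-\sum\varepsilon_i^2$ are $\sum(2\varepsilon_i\Delta_i/v_i-\kappa_i\zeta_i)$. By Lemma 3, for every $\eta>0$ and uniformly in $p$,
$$\Big|Q_n(p)-\sum\big\{\varepsilon_i^2+(\beta d_i-bx_i)^2-\omega(p)d_i^2\big\}\Big|\le\sum(Ca_i+\eta)a_i^2+O(\log n).\tag{A.8}$$
From now on, let $(\tau_*,\lambda_*)$ attain the maximum in (4.4), and let $p_*=(0,b,\tau_*,\lambda_*)$.

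Suppose that $\omega>\beta_l^2$ and $x_n\to0$. Then (A.8) gives $Q_n(\hat p_n)-\sum\varepsilon_i^2=o(n)$. At $p=(t,\beta_l,\tau_*,\lambda_*)$ it gives
$$n^{-1}\Big\{Q_n(p)-\sum\varepsilon_i^2\Big\}\le(\beta_l^2-\omega+C|t|+\eta)t^2+o(1).$$
For small $\eta$ and small $t\ne0$, the right side has a negative limit. This contradicts minimality and proves (3).

**Step 4. A preliminary rate.** Let $\omega<\omega_1<\beta_l^2$, and work on the event $\limsup|x_n|<\eta$. Apply (A.8) at $\hat p_n$ and at $p_*$. Since $\omega(\hat p_n)\le\omega$ and $q_n-\sum x_i^2=n\bar d_n^2-X_n$,
$$\sum u_n(x_i)^2\le\omega(n\bar d_n^2-X_n)+C\eta(S_n+n\bar d_n^2)+O(\log n).$$
If $\eta$ is small, (A.3) follows with $A_n=C\eta S_n+O(\log n)$.

By Lemma 4(iii), there is a finite random $K$ such that, for $n<N$,
$$L_{n+1}-L_n\le C\sqrt\eta\;l_{n+1}(L_n+K\log N).$$
Hence $S_N=O(N^{C\sqrt\eta}\log N)$. Fix $\eta$ so that the exponent is below one. The constants involved remain valid for subintervals of $\mathcal E$, so the same $\eta$ works for them.

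Lemma 4(i) now gives $x_n\to0$. The argument can then be repeated with arbitrarily small $\eta$, giving
$$S_n=n^{o(1)},\qquad x_n=n^{-1/2+o(1)}.\tag{A.9}$$

**Step 5. The limit laws.** At $p=\hat p_n$ and at $p=p_*$, (A.9) and the martingale strong law give
$$\sum a_i^3(1+\varepsilon_i^2)=O(1),\qquad\sum d_i^2\zeta_i=O(1),\qquad\sum a_i^2(1+\varepsilon_i^2)+\Big|\sum d_i\zeta_i\Big|=n^{o(1)}.$$
For the sums involving $\zeta_i$, expand $d_i=x_i-\theta$ and use $\sum\zeta_i=n^{1/2+o(1)}$, $\sum x_i\zeta_i=n^{o(1)}$ and $\sum x_i^2\zeta_i=O(1)$. Also
$$\log v_i-\kappa_ir_i^2=-\omega(p)d_i^2-\rho d_i^2\zeta_i+O\{a_i^3(1+\varepsilon_i^2)\}.$$
With $\hat\omega_n=\omega(\hat p_n)$, the inequality $Q_n(\hat p_n)\le Q_n(p_*)$ therefore becomes
$$\sum u_n(x_i)^2+(\omega-\hat\omega_n)q_n\le\omega(n\bar d_n^2-X_n)+2\sum\varepsilon_iu_n(x_i)+O(1).\tag{A.10}$$
For any $\delta>0$, the noise term is at most $\delta\sum u_n(x_i)^2+O(1+\Xi_n)$. So (A.3) holds with $A_n=O(1+\Xi_n)$.

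Lemma 2(ii) first gives $A_n=O(\log^2n)$, so $S_n=O(\log^4n)$ by Lemma 4(iii). A second application of Lemma 2(ii) gives $A_n=(\log n)^{o(1)}$.

For large $n$, $\hat\theta_n$ is interior, so $\partial Q_n/\partial\theta=0$ at $\hat p_n$. Since $\partial v_i/\partial\theta=-2\rho d_i+O(a_i^2)$,
$$\frac{\partial}{\partial\theta}\Big(\log v_i+\frac{r_i^2}{v_i}\Big)=2\beta r_i+2\omega(p)d_i+2\rho d_i\zeta_i+O\{a_i^2(1+\varepsilon_i^2)\}.$$
Summing, we obtain
$$\bar y_n=b_n\bar d_n+n^{-1+o(1)},\qquad b_n=\hat\beta_n-\hat\omega_n/\hat\beta_n .$$
The $b_n$ are bounded, so Lemma 1(i) gives $1/V_n=(\log n)^{-1+o(1)}$.

It remains to bound $X_n$. Under the second alternative of Lemma 4(ii), (A.2) gives $|\hat\beta_n-b|\le(CA_n/V_n)^{1/2}\to0$ and $|u_n(\bar x_n)|\le(CA_n/n)^{1/2}$. Moreover $\hat\beta_nx_{n+1}=(\hat\beta_n-b)\bar x_n-u_n(\bar x_n)$. So under either alternative, for large $n$,
$$\bar x_nx_{n+1}\le\bar x_n^2/4+CA_n/n .$$
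The identity in (A.4) then gives $X_{n+1}-X_n\le(CA_n-X_n/2)/(n+1)$. Hence $X_n=(\log n)^{o(1)}$. By Lemma 4(i), $n\bar d_n^2=(\log n)^{o(1)}$ as well.

Now (A.2) and (A.10) give
$$V_n\{(\hat\beta_n-b)^2+\omega-\hat\omega_n\}=(\log n)^{o(1)}.$$
Thus $\hat\beta_n\to b$ and $b_n=b-\omega/b+(\log n)^{-1/2+o(1)}$. Lemma 1(ii) proves part (1).

The event in part (1) has probability one in cases (a) and (b) by Steps 1 and 2. In case (c) it is certain once the interval is shorter than $\eta$. This proves part (2). ∎

### Proof of Proposition 1.

Suppose that $x_1,\dots,x_n\in\{-1,1\}$ and $T=\sum y_i^2\ge Kn$, where $K\ge1$. Write $Q_n=F+G$ with $F=\sum y_i^2/v_i$. Both $G$ and $\partial^2G/\partial\theta^2$ are bounded in size by $C\sum(1+|y_i|)\le CT/\sqrt K$, where $C$ does not depend on $m$.

One endpoint carries at least half of $T$. Taking $\theta$ at the other endpoint and $\tau=\tau_u$ gives $F\le(1-1.6\tau_u^2)T$. On the other hand, $F\ge(1-\tau_u^2)T$ whenever $\tau\le\tau_u/2$. So for large $K$ we have $\hat\tau_n>\tau_u/2$. For $\tau_u/2<\tau\le1/4$,
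$$\frac{\partial^2}{\partial\theta^2}\frac1{v_i}=-\frac{2\tau^2(1-3\tau^2d_i^2)}{v_i^3}\le-\frac{\tau_u^2}{16}.$$
For large $K$, $Q_n$ is then strictly concave in $\theta$, and so $x_{n+1}\in\{-1,1\}$.

Fix such a $K$. At an endpoint, $y_i^2\ge m^2/2-\varepsilon_i^2$. By induction, the design stays at the endpoints on the event $\sup_nn^{-1}\sum\varepsilon_i^2\le m^2/2-K$. The probability of this event tends to one. ∎

### Proof of Theorem 2.

Let $\psi_\lambda(x)$ have coordinates $e^{-\lambda x^2}\{(2\lambda)^j/j!\}^{1/2}x^j$, $j\ge0$, and let $|\cdot|$ denote the Euclidean norm of a sequence. Then $\psi_\lambda(x)'\psi_\lambda(x')=e^{-\lambda(x-x')^2}$, so
$$|\psi_\lambda(x)|=1,\qquad|\psi_\lambda(x)-\psi_\lambda(x')|\le C|x-x'|.$$
For a square-summable $c$, the function $c'\psi_\lambda$ is bounded by $e^{2\lambda}|c|$ on the complex unit disc. Hence $\|c'\psi_\lambda\|\le C|c|$.

Put $d_i=x_i-\theta$ and $\Omega=I+\tau^2\sum d_i^2\psi_\lambda(x_i)\psi_\lambda(x_i)'$. The usual ridge regression identities give
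$$Q_n(p)=\log\det\Omega+\min_c\Big[\sum\big\{y_i-d_i(\beta+\tau c'\psi_\lambda(x_i))\big\}^2+|c|^2\Big]+\pi(p).\tag{A.11}$$
Let $\hat\Omega_n$ and $\hat c_n$ be the operator and the minimizer at $\hat p_n$. Put
$$\hat h_n=\hat\beta_n+\hat\tau_n\hat c_n'\psi_{\hat\lambda_n},\qquad\hat m_n(x)=(x-x_{n+1})\hat h_n(x).$$
Then $\hat b_n=\hat h_n(x_{n+1})$.

**Step 1. Approximation.** By (A1), $g(x)=M(x)/x$ is bounded away from zero. It has a Hölder continuous derivative, of exponent $\alpha>0$ say. Extend $e^{\lambda_ux^2}\{g(x)-\beta_l\}$ to $[-1,1]$ with the same smoothness.

By Jackson's theorem, a polynomial of degree at most $D$ approximates this function within $CD^{-1-\alpha}$. After adding a constant, we may assume that they agree at 0. The polynomial is bounded by $C$ on $[-1,1]$, so its coefficients are at most $C3^D$ by Bernstein's inequality.

Thus, for each $D\ge2$, there is $h_D=\beta_l+c_D'\psi_{\lambda_u}$ with
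$$|c_D|\le D^{CD},\qquad|g(x)-h_D(x)|\le\min(CD^{-1-\alpha},D^{CD}|x|).\tag{A.12}$$
The second bound in the minimum holds because $g-h_D$ vanishes at 0 and has Lipschitz constant at most $D^{CD}$. We take $D$ so large that $|h_D|\ge\min|g|/2$.

**Step 2. The cost is polylogarithmic.** Fix $N$ and $D$. Put
$$\Delta_i=x_i\{g(x_i)-h_D(x_i)\},\qquad u_n(x)=\hat m_n(x)-xh_D(x),$$
$$B_n=\log\det\hat\Omega_n+|\hat c_n|^2+\|u_n\|_n^2,\qquad B=1+\max_{n\le N}B_n .$$
Compare (A.11) at $\hat p_n$ with its value at $(0,\beta_l,\tau_u,\lambda_u)$, using $c=c_D/\tau_u$. At that point, Hadamard's inequality gives
$$\log\det\Omega\le\sum_{j\ge0}\log(1+CS_n4^{-j})\le C\log^2S_n .$$
Hence
$$\log\det\hat\Omega_n+|\hat c_n|^2+\sum u_n(x_i)^2\le2\sum(\varepsilon_i+\Delta_i)u_n(x_i)+D^{CD}+C\log^2S_n .$$
Also $\|u_n\|^2\le C|\hat c_n|^2+D^{CD}$. By the definition of $\Xi_n$ and the Cauchy–Schwarz inequality,
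$$B_n\le C\Big(\Xi_n+\sum\Delta_i^2+D^{CD}+\log^2S_n\Big).\tag{A.13}$$

Since $u_n(x_{n+1})=-x_{n+1}h_D(x_{n+1})$, we have $x_{n+1}^2\le C\ell_{n+1}B$ for $n<N$. By Lemma 2(i), for any $J\subset\{1,\dots,N\}$ with at most $m\ge3$ elements,
$$\sum_{i\in J}x_i^2\le CB\log^2m.\tag{A.14}$$
Take $J=\{i\le N:x_i^2>1/S_N\}$, which has at most $S_N^2$ elements. Use the first bound in the minimum of (A.12) on $J$, and the second off $J$. This gives
$$\sum_{i\le N}\Delta_i^2\le CD^{-2-2\alpha}B\log^2S_N+D^{CD}.\tag{A.15}$$

All these inequalities are pathwise, so $D$ may depend on the data. Choose $D=\lceil K(\log S_N)^{1/(1+\alpha)}\rceil$. For a large constant $K$, the first term of (A.15) contributes at most $B/2$ to (A.13). Moreover $D^{CD}=O(S_N^\delta)$ for every $\delta>0$. By Lemma 2(ii),
$$B=O(\log\log N+S_N^\delta).$$
Taking $J=\{1,\dots,N\}$ in (A.14) gives $S_N\le CB\log^2N$. With $\delta=1/4$, this yields $S_N=O(\log^3N)$. Hence $B=(\log N)^{o(1)}$. Together with (A.15), this proves
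$$\log\det\hat\Omega_n+|\hat c_n|^2+\sum\{\hat m_n(x_i)-M(x_i)\}^2=(\log n)^{o(1)}.\tag{A.16}$$

**Step 3. A preliminary rate.** From now on $d_i=x_i-x_{n+1}$, and $\psi=\psi_{\hat\lambda_n}$. We have $\det\hat\Omega_n\ge1+\hat\tau_n^2q_n$, so (A.16) gives $\hat\tau_n^2q_n=n^{o(1)}$. Since $\hat\beta_nd_i=\hat m_n(x_i)-\hat\tau_nd_i\hat c_n'\psi(x_i)$,
$$\beta_l^2q_n\le2\sum\hat m_n(x_i)^2+2|\hat c_n|^2\hat\tau_n^2q_n=n^{o(1)}.$$
As $nx_{n+1}^2\le2q_n+2S_n$, we obtain $x_n=n^{-1/2+o(1)}$. In particular $\sum(x_i^4+d_i^4)=O(1)$, and $\hat\theta_n$ is eventually interior.

**Step 4. The optimality conditions.** The fitted slope $\hat b_n$ could be near zero at this stage, so we need the second-order condition as well as the first.

Hold the data and $\hat p_n$ fixed. Let $\tilde E$ denote expectation under the posterior law of $h=\hat\beta_n+\epsilon$, and let $|\cdot|_r$ be the corresponding $L^r$ norm. This law is Gaussian, with mean $\hat h_n$ and covariance $\hat\tau_n^2\psi(x)'\hat\Omega_n^{-1}\psi(x')$.

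The function $e^{-(Q_n-\pi)/2}$ is the prior expectation of $\exp[-\frac12\sum\{y_i-(x_i-\theta)h(x_i)\}^2]$. Differentiate it twice in $\theta$, as in Louis (1982). With $U=\sum\{y_i-d_ih(x_i)\}h(x_i)$, the conditions for an interior minimum give
$$\tilde EU=O(1),\qquad\tilde EU^2\le\sum\tilde Eh(x_i)^2+O(1).\tag{A.17}$$

Let $H=h(x_{n+1})\sim N(\hat b_n,w_n)$, $\mu_n^2=\hat b_n^2+w_n$ and $\delta_i=h(x_i)-H$. Then $|H|_4\le C(1+|\hat c_n|)$ and $|\delta_i|_4\le C(1+|\hat c_n|)|d_i|$. Write
$$U=n\bar y_nH-n\bar d_nH^2+U_0,\qquad U_0=\sum\varepsilon_i\delta_i+\sum M(x_i)\delta_i-\sum d_i\delta_i(2H+\delta_i).$$
The last two sums have $L^2$ norm at most $C(1+|\hat c_n|)^2(S_n+q_n)$. For the first, note that $u=c'\{\psi-\psi(x_{n+1})\}$ has $\|u\|_n^2\le C(1+q_n)$ when $|c|=1$. Therefore
$$\tilde E\Big(\sum\varepsilon_i\delta_i\Big)^2\le C(1+|\hat c_n|^2)\Big|\sum\varepsilon_i\{\psi(x_i)-\psi(x_{n+1})\}\Big|^2\le C(1+|\hat c_n|^2)(1+q_n)\Xi_n .$$
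So $|U_0|_2=n^{o(1)}$. Since $|H^2|_2\le\sqrt3\mu_n^2$, (A.17) gives
$$\hat b_n\bar y_n=(\hat b_n^2+w_n)\bar d_n+n^{-1+o(1)},\tag{A.18}$$
$$\mu_n|\bar y_n|\le\mu_nn^{-1/2}+\sqrt3\mu_n^2|\bar d_n|+n^{-1+o(1)}.\tag{A.19}$$

We have $w_n\ge\hat\tau_n^2/(1+\tau_u^2q_n)$, and so
$$\beta_l\le|\hat b_n|+\hat\tau_n|\hat c_n|\le\mu_n\{1+|\hat c_n|(1+\tau_u^2q_n)^{1/2}\}.$$
Thus $1/\mu_n=n^{o(1)}$. Also $\mu_n\le C(1+|\hat c_n|)=(\log n)^{o(1)}$. Dividing (A.19) by $\mu_n$ verifies the hypothesis of Lemma 1(i). Hence $1/V_n=(\log n)^{-1+o(1)}$.

**Step 5. The limit laws.** We have $|\hat m_n(x_i)-\hat b_nd_i|\le C|\hat c_n|d_i^2$ and $|M(x_i)-bx_i|\le Cx_i^2$. By (A.16),
$$V_n(\hat b_n-b)^2\le\sum(\hat b_nd_i-bx_i)^2=(\log n)^{o(1)}.$$
Let $w(x)$ be the posterior variance of $h(x)$. Then $w_n\le2w(x_i)+Cd_i^2$, and
$$\sum d_i^2w(x_i)=\mathrm{tr}(I-\hat\Omega_n^{-1})\le\log\det\hat\Omega_n .$$
It follows that $V_nw_n\le q_nw_n=(\log n)^{o(1)}$. Hence $(\hat b_n-b)^2+w_n=(\log n)^{-1+o(1)}$.

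Now (A.18) verifies the hypothesis of Lemma 1(ii), with $b_n=\hat b_n+w_n/\hat b_n$ and $\omega=0$. This completes the proof. ∎
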